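\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\Gs}{{G^\ast}}
\newcommand{\Gh}{{\widehat G}}
\newcommand{\Sh}{\widehat S}
\newcommand{\Unif}{\operatorname{Unif}}

\title{Short proofs of the minimum-distance guarantees for\\ Poisson empirical Bayes estimation of sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Poisson mixture model, a sum involving both the observed counts and their latent means can be estimated by inserting a minimum-distance estimate of the mixing distribution into the Bayes rule. Favaro, Fortini and Jana (2026) proved that this procedure is consistent for general sums, and obtained upper and lower regret bounds for the total-intensity and above-average sums. We give short, self-contained proofs of all these theorems. The upper bounds for both sums come from a single algebraic identity, with no truncation of the prior and no analysis of smoothing bias. The lower bounds come from the Cauchy--Schwarz inequality, with no reduction to testing. Consistency comes from the posterior moments, without recovering the mixing distribution. The simpler argument also removes a squared logarithm from the total-intensity bounds under subexponential mixing distributions.
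\end{abstract}

\section{Introduction}

\subsection{Problem setting}

Let $(X_i,\theta_i)$, $i=1,\ldots,n$, be independent pairs, where $\theta_i$ has an unknown distribution $\Gs$ on $\mathbb R_+$ and, given $\theta_i$, the count $X_i$ is Poisson with mean $\theta_i$. Only the counts are observed. For a measurable utility function $u$, the quantity to be estimated is
\[
S_n=\sum_{i=1}^n u(X_i,\theta_i).
\]
The two leading examples are the \emph{total-intensity sum}, with $u(x,\theta)=\theta I(x\le\kappa)$ for some $\kappa\in\Z_+$, and the \emph{above-average sum}, with $u(x,\theta)=I(x>\theta)$. If the counts record accidents, the first is the combined accident rate of the drivers with a good record, and the second is the number of drivers who had a worse year than their own rate predicts.

\subsection{Background on empirical Bayes}

Write $k_x(\theta)=e^{-\theta}\theta^x/x!$. A mixing distribution $G$ determines
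\[
f_G(x)=\int k_x\,dG,\qquad G(d\theta\mid x)=\frac{k_x(\theta)\,G(d\theta)}{f_G(x)},\qquad u_G(x)=\int u(x,\theta)\,G(d\theta\mid x).
\]
The denominator vanishes only when $G=\delta_0$ and $x\ge1$, and we then set $G(\cdot\mid x)=\delta_0$. The Bayes estimate of $S_n$ under $G$ is $\Sh_n(G)=\sum_{i=1}^n u_G(X_i)$, and the regret of an estimator $\Sh$ is
\[
R(\Sh,G)=\frac1n\,\E_G\big[(\Sh-\Sh_n(G))^2\big].
\]
The empirical Bayes approach \citep{Rob56} imitates the oracle $\Sh_n(\Gs)$ by learning from the data. For sums, earlier work includes the ``$u,v$'' method of \citet{Rob88}, the efficiency theory of \citet{Zha05}, and the recursive procedure of \citet{FF26}. For individual means, \citet{JPW25} showed that minimum-distance estimates of $\Gs$ lead to optimal regret, and \citet{KPT26} extended this to polynomial functions of the mean.

The closest work is that of \citet*{FFJ26}, referred to below as FFJ. They study $\Sh_n(\Gh)$, where $\Gh$ is a regular or coarsened minimum-distance estimate. Their main results are eight theorems: large-sample guarantees for general $u$ (Theorems 3.1--3.2), and lower and upper regret bounds for the total-intensity sum (Theorems 4.1--4.3) and the above-average sum (Theorems 5.1--5.3). The proofs take about fifty pages, and we know of no others.

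\subsection{Preview of the results}

We prove all eight theorems, under the same or weaker hypotheses, without using any result of FFJ or of \citet{JPW25}. Three observations account for the simplification.

The first concerns the upper bounds. The Bayes rule is a ratio $u_G=\nu_G/f_G$, and the product rule for differences bounds its error by the errors in $\nu_G$ and $f_G$. For the total-intensity sum, $\nu_G$ is a weighted shift of $f_G$, and the bound follows at once. This replaces the truncation of the true and estimated priors, and the regret inequality that FFJ adapt from \citet[Lemma 4]{JPW25}. For the above-average sum, FFJ smooth the indicator, split the loss into two bias terms and an estimation term, and handle these through four auxiliary lemmas. We let the smoothing parameter tend to zero in the \emph{hypothesis}, before any ratio is formed. No bias terms arise, and the same product rule finishes the proof.

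The second concerns the lower bounds. Since the target is random, FFJ combine a testing argument with a concentration bound for the gap between two oracles. We sum this gap against the geometric mean of the two likelihoods. The sum can be computed exactly, and the Cauchy--Schwarz inequality bounds it by the two risks.

The third concerns consistency. FFJ first recover $\Gs$, using tightness, identifiability and continuity of an inverse map. This can be skipped, because the posterior moments are explicit ratios of values of $f_G$.

Several ingredients are borrowed. Lemma \ref{lem:density} is a cell-by-cell version of the argument of \citet[Theorem 2]{JPW25}. The denominator $f_G+f_\Gs$ in Lemma \ref{lem:product} also appears in their regret analysis and in FFJ. The two hypotheses in the lower bounds, and the use of Cauchy--Schwarz with Assumption \ref{as:rep}, are due to FFJ. Lemma \ref{lem:two} is a version for random targets of the classical two-point Hellinger bounds; see \citet{IH81} and \citet{TK24}. The posterior moment formula is standard \citep[equation (1)]{KPT26}, and moment methods for Poisson mixtures go back at least to \citet{Tuc63}.

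\subsection{Organization of the paper}

Section \ref{sec:md} defines the estimator and states three lemmas. Section \ref{sec:large} treats general utility functions, Section \ref{sec:total} the total-intensity sum, and Section \ref{sec:above} the above-average sum. Section \ref{sec:end} lists what remains open. The appendices contain complete proofs.

\section{Regular and coarsened minimum-distance estimation}\label{sec:md}

\subsection{The estimator}

If $p$ is the probability mass function of a count $X$ and $T\in\Z_+\cup\{\infty\}$, let $p^T$ be that of $\min\{X,T+1\}$. Thus $p^T(x)=p(x)$ for $x\le T$. With the convention $0/0=0$, put $H^2(q,p)=\sum(\sqrt q-\sqrt p)^2$ and $\chi^2(q\|p)=\sum(q-p)^2/p$. As in FFJ, the distance $d$ is assumed to satisfy
\begin{equation}\label{eq:sandwich}
c_1H^2(q,p)\le d(q\|p)\le c_2\,\chi^2(q\|p)
\end{equation}
for some $c_1,c_2>0$ and all $p,q$. Let $\hat p_m$ be the empirical distribution of $m$ training counts drawn from $f_\Gs$, independently of each other and of the main sample. Given a class $\cC$ of mixing distributions that contains $\Gs$, let $\Gh$ be any measurable choice of
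\[
\Gh\in\operatorname*{argmin}_{G\in\cC}\ d\big(\hat p_m^T\,\|\,f_G^T\big).
\]
This is the regular estimate when $T=\infty$ and the coarsened estimate when $T<\infty$, so each statement below covers both. FFJ also require $\cC$ to be convex and weakly closed, and $d$ to have a separable form. These conditions ensure that a minimizer exists and are not otherwise needed.

We consider two settings, each with its own logarithmic factor $\ell_m$.
\begin{itemize}
\item \emph{Compact-support setting.} Every $G\in\cC$ is supported on $[0,\hat h]$, where $\hat h>0$. Here $m\ge3$ and
\[
\ell_m=5\min\Big\{\max\{1,\hat h\}\frac{\log m}{\log\log m},\ \hat h+\log m\Big\}.
\]
\item \emph{Subexponential setting.} Every $G\in\cC$ satisfies $G((t,\infty))\le2e^{-t/s}$ for all $t>0$. Here $m\ge2$ and
\[
\ell_m=(3+5/c_s)\log m,\qquad c_s=\log\big(1+1/(2s)\big).
\]
\end{itemize}
In the second setting, integrating the tail bound gives
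\begin{equation}\label{eq:mgf}
\int e^{\theta/(2s)}\,G(d\theta)\le1+\frac1{2s}\int_0^\infty2e^{-t/(2s)}\,dt=3,\qquad G\in\cC.
\end{equation}

\subsection{From the mixture distribution to the regret}

We measure the error in the mixture distribution and in the Bayes rule by
\[
\Delta(G)=\sum_t\Delta_t(G),\quad \Delta_t(G)=\frac{(f_G^T(t)-f_\Gs^T(t))^2}{f_G^T(t)+f_\Gs^T(t)},\qquad
L(G)=\sum_xf_\Gs(x)\big(u_G(x)-u_\Gs(x)\big)^2.
\]
Since $(\sum_{i\le n}y_i)^2\le n\sum_{i\le n}y_i^2$ and $\Gh$ is independent of the main sample,
\begin{equation}\label{eq:reduce}
R\big(\Sh_n(\Gh),\Gs\big)\le n\,\E L(\Gh).
\end{equation}
The first lemma controls $\Delta$, and the second passes from $\Delta$ to $L$.

\begin{lemma}\label{lem:density}
In either setting,
\[
\E\Delta(\Gh)\le r_m:=\frac{8c_2}{c_1}\cdot\frac{\min\{T+2,\ell_m\}}{m}.
\]
\end{lemma}

\begin{lemma}\label{lem:product}
Let $\nu_G(x)=f_G(x)u_G(x)=\int u(x,\theta)k_x(\theta)\,G(d\theta)$. If $x\le T$ and $|u_G(x)|,|u_\Gs(x)|\le B$, then
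\[
f_\Gs(x)\big(u_G(x)-u_\Gs(x)\big)^2\le8B^2\Delta_x(G)+8N_x(G),\qquad
N_x(G):=\frac{(\nu_G(x)-\nu_\Gs(x))^2}{f_G(x)+f_\Gs(x)}.
\]
\end{lemma}

Each finite-sample upper bound therefore reduces to an estimate of $N_x$. The third lemma serves both lower bounds.

\begin{lemma}\label{lem:two}
Suppose that $u_{G_0}$ and $u_{G_1}$ are bounded and that $(m+n)H^2(f_{G_0},f_{G_1})\le1$. Then every estimator $\Sh$ based on the $m+n$ counts satisfies
\[
\max_{j=0,1}R(\Sh,G_j)\ge\frac{nD^2}{16},\qquad D:=\sum_x\sqrt{f_{G_0}(x)f_{G_1}(x)}\,\big(u_{G_1}(x)-u_{G_0}(x)\big).
\]
\end{lemma}

Appendix \ref{app:md} proves the three lemmas.

\section{Large-sample guarantees for general utility functions}\label{sec:large}

Here $m=m_n$ and $T=T_n$ depend on $n$, and $T_n=\infty$ is allowed.

\begin{theorem}\label{thm:large}
Let $e_n=n^{-2}\,\E[(S_n-\Sh_n(\Gh))^2]$.
\begin{enumerate}
\item[(a)] In the subexponential setting, suppose that $u(x,\cdot)$ is $\Gs$-almost surely continuous for every $x$, and that
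\[
V:=\sum_xf_\Gs(x)v(x)<\infty,\qquad v(x):=\sup_{G\in\cC}\int u(x,\theta)^2\,G(d\theta\mid x).
\]
If $m_n\to\infty$ and $T_n\to\infty$, then $e_n\to0$.
\item[(b)] Suppose that every $G\in\cC$ is supported on a fixed set $\Theta_J$ of $J$ points, and that $u$ is constant on $\{x>M\}\times\Theta_J$ for some $M\in\Z_+$. If $m_n\asymp n$ and $T_n\ge\max\{M,J-1\}$ for large $n$, then
\[
e_n=O\Big(\frac1n\min\Big\{T_n+2,\frac{\log n}{\log\log n}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:large} contains the proof. By Markov's inequality, $(S_n-\Sh_n(\Gh))/n$ is $o_\PP(1)$ in case (a) and $O_\PP(n^{-1/2}(\log n)^{1/2})$ in case (b). These are Theorems 3.1 and 3.2 of FFJ. (The condition $\Gs\in\cC$ is implicit in their Theorem 3.2(b) and is used in its proof.) Their logarithmic growth condition on $T_n$ and their bound on $G(\{0\})$ turn out to be unnecessary.

\section{Finite-sample guarantees for the total-intensity sum}\label{sec:total}

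Throughout this section $u(x,\theta)=\theta I(x\le\kappa)$.

\subsection{Minimax lower bound}

Fix $c>0$ and $1<a<b\le3$, and let $U=\Unif[a,b]$. For $0<\varepsilon\le\min\{1,1/(2c)\}$, consider the pair introduced by FFJ:
\begin{equation}\label{eq:pair}
G_{0,\varepsilon}=(1-c\varepsilon)U+c\varepsilon\Unif[1-\varepsilon,1],\qquad
G_{1,\varepsilon}=(1-c\varepsilon)U+c\varepsilon\Unif[1,1+\varepsilon].
\end{equation}

\begin{theorem}\label{thm:total-low}
Suppose that $\cC$ contains the pair \eqref{eq:pair} for all small $\varepsilon$. There is a constant $C>0$ such that:
\begin{enumerate}
\item[(a)] $\E_{G_{j,\varepsilon}}[u_{G_{1,\varepsilon}}(X_1)-u_{G_{0,\varepsilon}}(X_1)]\ge C\varepsilon^2$ for $j=0,1$ and all small $\varepsilon$;
\item[(b)] for all $m,n\ge1$, every estimator $\Sh$ based on the $m+n$ counts satisfies
\[
\sup_{G\in\cC}R(\Sh,G)\ge\frac{Cn}{m+n}.
\]
\end{enumerate}
\end{theorem}

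This is Theorem 4.1 of FFJ, without the restriction to large $n$. We prove it in Section \ref{app:total-low}.

\subsection{Finite-sample upper bounds}

FFJ impose the following condition in both settings. We need it only in the second.

\begin{assumption}\label{as:b0}
For some $b_0>0$, one has $f_G(x)\ge b_0$ whenever $G\in\cC$ and $x\le\kappa$.
\end{assumption}

\begin{theorem}\label{thm:total-up}
Let $\kappa+1\le T\le\infty$. Then
\[
R\big(\Sh_n(\Gh),\Gs\big)\le8B(B+\kappa+1)\,n\,r_m,
\]
where
\begin{enumerate}
\item[(a)] $B=\hat h$ in the compact-support setting;
\item[(b)] $B=2s\log(3/b_0)$ in the subexponential setting, under Assumption \ref{as:b0}.
\end{enumerate}
\end{theorem}

Section \ref{app:total-up} contains the proof. Let us check that the result includes Theorems 4.2 and 4.3 of FFJ. Since $T+2\le3T$, part (a) bounds the regret by a constant depending on $(\hat h,c_1,c_2)$ times
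\[
(\hat h^2+\hat h\kappa)\,\frac nm\,\min\Big\{T,\frac{\log m}{\log\log m}\Big\}.
\]
This is their Theorem 4.3(a). Their Theorem 4.2(a) is the case $T=\infty$, written with $h\kappa$ in place of $\hat h\kappa$ for $\Gs$ supported on $[0,h]$. Under Assumption \ref{as:b0} the two forms differ only by a constant of the class, because $h\ge f_\Gs(1)\ge b_0$ when $\kappa\ge1$. (Their own estimate, Lemma C.3, carries the factor $h+\hat h$.)

In the subexponential setting, FFJ obtain the orders $n(\log m)^3/m$ for the regular estimate and $n\{(\log m)^2+\kappa\log m\}\min\{T,\log m\}/m$ for the coarsened one. Part (b) gives $n\min\{T,\log m\}/m$ for both, with a constant that depends on $\kappa$ and $b_0$, as in their proofs. In particular, for $T=\kappa+1$ and $m\asymp n$ the regret is bounded, which is the exact minimax order whenever Theorem \ref{thm:total-low} applies.

\section{Finite-sample guarantees for the above-average sum}\label{sec:above}

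Throughout this section $u(x,\theta)=I(x>\theta)$.

\subsection{Minimax lower bound}

\begin{theorem}\label{thm:above-low}
Suppose that $\cC$ contains the pair \eqref{eq:pair} for all small $\varepsilon$. There is a constant $C>0$ such that:
\begin{enumerate}
\item[(a)] $\E_{G_{j,\varepsilon}}[u_{G_{0,\varepsilon}}(X_1)-u_{G_{1,\varepsilon}}(X_1)]\ge C\varepsilon$ for $j=0,1$ and all small $\varepsilon$;
\item[(b)] for all $m,n\ge1$, every estimator $\Sh$ based on the $m+n$ counts satisfies
\[
\sup_{G\in\cC}R(\Sh,G)\ge\frac{Cn}{\sqrt{m+n}}.
\]
\end{enumerate}
\end{theorem}

This is Theorem 5.1 of FFJ, again for every $n$. We prove it in Section \ref{app:above-low}.

\subsection{Finite-sample upper bounds}

Take $K=\lfloor\hat h\rfloor$ in the compact-support setting, and any $K\in\Z_+$ in the subexponential setting. For $\delta\in(0,1]$, let $\phi_\delta(y)=\min\{1,\max\{0,(y+\delta)/(2\delta)\}\}$ and
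\[
A_{x,\delta}(G)=\int e^{-\theta}\theta^x\phi_\delta(x-\theta)\,G(d\theta).
\]

\begin{assumption}\label{as:atom}
No $G\in\cC$ has an atom in $\{1,\ldots,K\}$.
\end{assumption}

\begin{assumption}\label{as:rep}
There is a constant $C_A$ with the following property. For $1\le x\le K$ and $\delta\in(0,1]$, there are coefficients $\alpha_{x,\delta}(t)$ and numbers $\varepsilon_{x,\delta}$, with $\varepsilon_{x,\delta}\to0$ as $\delta\to0$, such that for all $G,G'\in\cC$,
\begin{align*}
\Big|A_{x,\delta}(G)-\sum_t\alpha_{x,\delta}(t)f_G^T(t)\Big|&\le\varepsilon_{x,\delta},\\
\sum_t\alpha_{x,\delta}(t)^2\big(f_G^T(t)+f_{G'}^T(t)\big)&\le C_A\big(A_{x,\delta}(G)+A_{x,\delta}(G')\big).
\end{align*}
\end{assumption}

Both conditions follow from those of FFJ. Their Assumption 5.1 requires $G([x-\delta,x+\delta])=O(\delta)$, which excludes atoms. Their Assumptions 5.2 (for $T=\infty$) and 5.3 (for $T<\infty$) are Assumption \ref{as:rep} with the further requirement $\varepsilon_{x,\delta}=O(\delta)$.

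\begin{theorem}\label{thm:above-up}
Let $K\le T\le\infty$, and let Assumptions \ref{as:atom} and \ref{as:rep} hold.
\begin{enumerate}
\item[(a)] In the compact-support setting, $R(\Sh_n(\Gh),\Gs)\le8(1+2C_A)\,n\,r_m$.
\item[(b)] In the subexponential setting, $R(\Sh_n(\Gh),\Gs)\le8(1+2C_A)\,n\,r_m+3ne^{-c_sK}$.
\end{enumerate}
\end{theorem}

Section \ref{app:above-up} contains the proof. Substituting the value of $r_m$ gives Theorem 5.2 of FFJ for $T=\infty$ and their Theorem 5.3 for $T<\infty$. Their bounds have an additional term, $nC_0\delta$ or $nC_0K\delta$, in which one may thus take $C_0=0$.

\section{Concluding remarks}\label{sec:end}

For the upper bounds, all that distinguishes one sum from another is how well $f_G$ determines the linear functional $\nu_G$. Two questions raised by FFJ remain open. We do not know whether the remaining factor $\ell_m$ is necessary for the regular estimate of the total-intensity sum; for maximum likelihood and finitely supported $\Gs$, see the parametric rates of \citet{ZV26}. Nor do we give new classes that satisfy Assumption \ref{as:rep}. Our proof does show that this assumption matters only through the single inequality \eqref{eq:limit}, which involves no smoothing.

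\appendix

\section{Proofs of Section \ref{sec:md}}\label{app:md}

\subsection{Proof of Lemma \ref{lem:density}}

Write $p=f_\Gs^T$, $q=\hat p_m^T$ and $\lambda=8c_2/c_1$. Letting $(\frac12+\eta,\frac12-\eta)$ tend to $(\frac12,\frac12)$ in \eqref{eq:sandwich}, where $H^2/\chi^2\to1/4$, shows that $\lambda\ge2$. By \eqref{eq:sandwich} and the minimizing property of $\Gh$, both $H^2(q,f_\Gh^T)$ and $H^2(q,p)$ are at most $(c_2/c_1)\chi^2(q\|p)$. The triangle inequality then gives $\Delta(\Gh)\le2H^2(f_\Gh^T,p)\le\lambda\chi^2(q\|p)$. Since also $\Delta\le2\le\lambda$, almost surely
\[
\Delta(\Gh)\le\lambda\sum_{t:\,p(t)>0}Z_t,\qquad Z_t=\min\Big\{1,\frac{(q(t)-p(t))^2}{p(t)}\Big\}.
\]
The binomial variance gives $\E Z_t\le1/m$, and hence $\E\Delta(\Gh)\le\lambda(T+2)/m$. Moreover $Z_t\le p(t)+I(q(t)>0)$, so that $\E Z_t\le2mp(t)$. For $z>1$, Markov's inequality gives
\begin{equation}\label{eq:tail}
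\PP(X_1\ge\tau)\le z^{-\tau}\,\E z^{X_1}=z^{-\tau}\,\E e^{(z-1)\theta_1}.
\end{equation}
Choose $\tau=\log(2m^2\,\E e^{(z-1)\theta_1})/\log z$, and use the first bound on $\E Z_t$ for $t<\tau$ and the second for $t\ge\tau$. Then
\[
\E\Delta(\Gh)\le\lambda\Big\{\frac{\tau+1}m+2m\,\PP(X_1\ge\tau)\Big\}\le\frac{\lambda(\tau+2)}m.
\]
In the compact-support setting, the choices $z=1+\log m$ and $z=e$ give, respectively,
\[
\tau\le\frac{(3+\hat h)\log m}{\log\log m}\qquad\text{and}\qquad\tau\le3\log m+2\hat h.
\]
In the subexponential setting, $z=1+1/(2s)$ and \eqref{eq:mgf} give $\tau\le\log(6m^2)/c_s\le5(\log m)/c_s$. In both settings we can therefore arrange that $\tau+2\le\ell_m$. \qed

\subsection{Proof of Lemma \ref{lem:product}}

Omitting the argument $x$, the product rule for differences reads
\[
(f_G+f_\Gs)(u_G-u_\Gs)=2(\nu_G-\nu_\Gs)-(u_G+u_\Gs)(f_G-f_\Gs).
\]
We may assume $f_\Gs>0$. Square both sides, use $(y-z)^2\le2y^2+2z^2$, and divide by $f_G+f_\Gs$. This gives $(f_G+f_\Gs)(u_G-u_\Gs)^2\le8N_x(G)+8B^2\Delta_x(G)$, which implies the claim. \qed

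\subsection{Proof of Lemma \ref{lem:two}}

Let $P_j$ be the joint probability mass function of the $m+n$ counts under $G_j$, and let $\rho=\sum_x\sqrt{f_{G_0}(x)f_{G_1}(x)}=1-H^2(f_{G_0},f_{G_1})/2$. Because $\sqrt{P_0P_1}$ is a product over the coordinates, summing over all samples gives
\[
n\rho^{m+n-1}|D|=\Big|\sum\sqrt{P_0P_1}\,\big(\Sh_n(G_1)-\Sh_n(G_0)\big)\Big|
\le\sum_{j=0}^1\sum\sqrt{P_0P_1}\,\big|\Sh-\Sh_n(G_j)\big|.
\]
By the Cauchy--Schwarz inequality, the $j$th term on the right is at most $\{nR(\Sh,G_j)\}^{1/2}$. By Bernoulli's inequality, $\rho^{m+n-1}\ge1/2$. Hence $n|D|/2\le2\max_j\{nR(\Sh,G_j)\}^{1/2}$. \qed

\section{Proofs of Section \ref{sec:large}}\label{app:large}

The variables $u(X_i,\theta_i)-u_\Gs(X_i)$ are i.i.d.\ and centered, and their variance is finite in both parts of Theorem \ref{thm:large}. By \eqref{eq:reduce}, $e_n\le O(1/n)+2\,\E L(\Gh)$, so it suffices to bound $\E L(\Gh)$. We will use
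\begin{equation}\label{eq:cell}
\big(f_G(t)-f_\Gs(t)\big)^2\le2\Delta_t(G),\qquad t\le T.
\end{equation}

\subsection{Proof of Theorem \ref{thm:large}(a)}

We recall two textbook facts \citep[Sections 30 and 25]{Bil95}.
\begin{enumerate}
\item[(i)] If every moment of $Q_j$ converges to that of $Q$, and $Q$ has a finite moment generating function near $0$, then $Q_j\to Q$ weakly.
\item[(ii)] If $Q_j\to Q$ weakly, $g$ is measurable and $Q$-almost surely continuous, and $\sup_j\int g^2dQ_j<\infty$, then $\int g\,dQ_j\to\int g\,dQ$.
\end{enumerate}

Let $G_j\in\cC$ be any sequence with $f_{G_j}\to f_\Gs$ pointwise, and fix $x$ with $f_\Gs(x)>0$. The formula
\[
\int\theta^r\,G(d\theta\mid x)=\frac{(x+r)!\,f_G(x+r)}{x!\,f_G(x)},\qquad r\in\Z_+,
\]
shows that the moments of $G_j(\cdot\mid x)$ converge to those of $\Gs(\cdot\mid x)$. The latter integrates $e^{\theta/2}$, since $e^{\theta/2}k_x(\theta)$ is bounded, and it is absolutely continuous with respect to $\Gs$. By (i) and (ii), $u_{G_j}(x)\to u_\Gs(x)$. As $(u_{G_j}(x)-u_\Gs(x))^2\le4v(x)$, dominated convergence gives $L(G_j)\to0$.

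By Lemma \ref{lem:density}, every subsequence of the indices $n$ has a further subsequence along which $\Delta(\Gh)\to0$ almost surely. Along it, \eqref{eq:cell} and $T_n\to\infty$ give $f_\Gh\to f_\Gs$ pointwise, and so $L(\Gh)\to0$ almost surely. Since $L\le4V$ on $\cC$, we conclude that $\E L(\Gh)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:large}(b)}

By the Vandermonde determinant, $k_0,\ldots,k_{J-1}$ span all functions on $\Theta_J$. Expanding $u(x,\cdot)k_x$ in this basis gives $\nu_G(x)=\sum_{t<J}\beta_x(t)f_G(t)$, with coefficients that do not depend on $G\in\cC$. By Cauchy--Schwarz and \eqref{eq:cell},
\[
N_x(G)\le\frac{2\sum_t\beta_x(t)^2}{f_\Gs(x)}\,\Delta(G)\qquad\text{whenever }f_\Gs(x)>0.
\]
Only the finitely many $x\le M$ with $f_\Gs(x)>0$ contribute to $L(G)$, and $u$ is bounded on $\Z_+\times\Theta_J$. Lemma \ref{lem:product} thus gives $L(G)\le C\Delta(G)$, with $C$ independent of $G$ and $n$. Lemma \ref{lem:density}, in the compact-support setting, completes the proof. \qed

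\section{Proofs of Section \ref{sec:total}}

\subsection{Proof of Theorem \ref{thm:total-low}}\label{app:total-low}

We begin with two computations that serve both sums. Write $f_j$ and $u_j$ for $f_{G_{j,\varepsilon}}$ and $u_{G_{j,\varepsilon}}$. For a bounded measurable function $g$ on $[0,3]$,
\begin{equation}\label{eq:shift}
\int g\,d(G_{1,\varepsilon}-G_{0,\varepsilon})=c\int_0^\varepsilon\{g(1+t)-g(1-t)\}\,dt.
\end{equation}
First take $g=k_x$. As $|k_x'|\le(x+1)2^x/x!$ on $[0,2]$, we get $|f_1(x)-f_0(x)|\le c\varepsilon^2(x+1)2^x/x!$. Also $f_0(x)+f_1(x)\ge f_U(x)\ge e^{-3}/x!$. Therefore
\[
H^2(f_0,f_1)\le\sum_x\frac{(f_1(x)-f_0(x))^2}{f_0(x)+f_1(x)}\le e^3c^2\varepsilon^4\sum_x\frac{(x+1)^24^x}{x!}=O(\varepsilon^4).
\]
So Lemma \ref{lem:two} applies with
\begin{equation}\label{eq:eps}
\varepsilon=\gamma(m+n)^{-1/4},
\end{equation}
for any sufficiently small constant $\gamma>0$.

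Next let $w$ denote any of $f_0$, $f_1$ and $\sqrt{f_0f_1}$, and put $D_w=\sum_xw(x)(u_1(x)-u_0(x))$. Part (a) concerns the first two choices of $w$, and Lemma \ref{lem:two} the third. For fixed $x$ and $\varepsilon\to0$, we have $w(x)\to f_U(x)>0$ and $u_0(x)\to u_U(x)$. Moreover
\[
f_1(x)\big(u_1(x)-u_0(x)\big)=\int\big(u(x,\theta)-u_0(x)\big)k_x(\theta)\,(G_{1,\varepsilon}-G_{0,\varepsilon})(d\theta).
\]
If $u(x,\cdot)$ is smooth near $1$, it follows from \eqref{eq:shift} that
\begin{equation}\label{eq:expand}
w(x)\big(u_1(x)-u_0(x)\big)=c\varepsilon^2\,\frac{\partial}{\partial\theta}\Big[\big(u(x,\theta)-u_U(x)\big)k_x(\theta)\Big]_{\theta=1}+o(\varepsilon^2).
\end{equation}

For the total-intensity sum only $x\le\kappa$ contribute, and for these $\mu_x:=u_U(x)$ lies in $(1,3]$. Since $k_x(1)=e^{-1}/x!$ and $k_x'(1)=(x-1)k_x(1)$,
\[
D_w=ce^{-1}\sigma\varepsilon^2+o(\varepsilon^2),\qquad\sigma=\sum_{x=0}^\kappa\frac{1-(x-1)(\mu_x-1)}{x!}.
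\]
If $\kappa=0$, then $\sigma=\mu_0>0$. Otherwise
\[
\sigma\ge\mu_0+1-2\sum_{x\ge2}\frac{x-1}{x!}=\mu_0-1>0.
\]
This proves (a), and (b) follows from Lemma \ref{lem:two} and \eqref{eq:eps}. \qed

\subsection{Proof of Theorem \ref{thm:total-up}}\label{app:total-up}

Let $G\in\cC$ and $x\le\kappa$. Then $0\le u_G(x)\le B$. This is clear in case (a). In case (b), Jensen's inequality, $k_x\le1$ and \eqref{eq:mgf} give $e^{u_G(x)/(2s)}\le3/f_G(x)\le3/b_0$. Since $\nu_G(x)=(x+1)f_G(x+1)$ and $x+1\le T$,
\[
N_x(G)=(x+1)\,\frac{\nu_G(x)+\nu_\Gs(x)}{f_G(x)+f_\Gs(x)}\,\Delta_{x+1}(G)\le(\kappa+1)B\,\Delta_{x+1}(G).
\]
Summing Lemma \ref{lem:product} over $x\le\kappa$ gives $L(G)\le8B(B+\kappa+1)\Delta(G)$. Now apply \eqref{eq:reduce} and Lemma \ref{lem:density}. \qed

\section{Proofs of Section \ref{sec:above}}

\subsection{Proof of Theorem \ref{thm:above-low}}\label{app:above-low}

We keep the notation of Section \ref{app:total-low}. Both mixing distributions give full mass to $[0,3)$, so $u_0(x)=u_1(x)$ unless $x\in\{1,2\}$. By \eqref{eq:expand}, the term $x=2$ contributes $O(\varepsilon^2)$ to $D_w$. At $x=1$ we have $u_1(1)=0$, while
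\[
f_0(1)u_0(1)=c\int_{1-\varepsilon}^1\theta e^{-\theta}\,d\theta=ce^{-1}\varepsilon+o(\varepsilon).
\]
Hence $-D_w=ce^{-1}\varepsilon+o(\varepsilon)$. This proves (a), and (b) follows from Lemma \ref{lem:two} and \eqref{eq:eps}. \qed

\subsection{Proof of Theorem \ref{thm:above-up}}\label{app:above-up}

Let $G\in\cC$ and $1\le x\le K$. Assumption \ref{as:rep} and the Cauchy--Schwarz inequality give
\[
|A_{x,\delta}(G)-A_{x,\delta}(\Gs)|\le\big\{C_A\big(A_{x,\delta}(G)+A_{x,\delta}(\Gs)\big)\Delta(G)\big\}^{1/2}+2\varepsilon_{x,\delta}.
\]
The coefficients $\alpha_{x,\delta}$ no longer appear, so we can let $\delta\to0$. By Assumption \ref{as:atom} and bounded convergence, $A_{x,\delta}(G)\to x!\,\nu_G(x)$, and likewise for $\Gs$. Since $0\le\nu_G\le f_G$, squaring the limiting inequality yields
\begin{equation}\label{eq:limit}
N_x(G)\le\frac{C_A}{x!}\,\Delta(G).
\end{equation}
Also $N_0(G)=0$ and $\sum_{x\ge1}1/x!<2$. By Lemma \ref{lem:product} with $B=1$, the terms $x\le K$ contribute at most $8(1+2C_A)\Delta(G)$ to $L(G)$.

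In case (a) the terms $x>K$ vanish, because $x>\hat h$ forces $u_G(x)=u_\Gs(x)=1$. In case (b) they contribute at most $\PP(X_1>K)\le3e^{-c_sK}$, by \eqref{eq:tail} with $z=1+1/(2s)$ and \eqref{eq:mgf}. The theorem follows from \eqref{eq:reduce} and Lemma \ref{lem:density}. \qed

\end{document}
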